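# OPTIMAL CONSUMPTION WITH LÉVY-DRIVEN STOCHASTIC COEFFICIENTS AS A MIXTURE OF LOGARITHMIC CONSUMPTION RATES

Claude

*Autonomous unpublished manuscript*

We study how optimal consumption depends on the weight given to consumption relative to terminal wealth. The investor has utility $x^\gamma$, $0<\gamma<1$, and the market coefficients are driven by a non-Gaussian Ornstein–Uhlenbeck process. Whenever the value is finite, we show that the optimal consumption rate is a mixture of the rates of logarithmic investors with shorter horizons, with a mixing measure that does not depend on the weight. The corresponding representation of the value holds in unconstrained arbitrage-free Itô markets with invertible volatility and nonnegative interest rate, for an arbitrary filtration. For Barndorff-Nielsen and Shephard models with an affine certainty-equivalent return, we compute all moments of the mixing measure. This gives an explicit series for the optimal consumption, which converges geometrically for every horizon at which the value is finite.

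**1. Introduction.** Since the work of Merton [14], explicit solutions have been central to the theory of investment and consumption. For power utility and stochastic coefficients, they are available mainly in two situations: the market is complete, or the investor does not consume; see [12] and [19]. With unhedgeable risk and consumption together, the Hamilton–Jacobi–Bellman equation is in general nonlinear, even in affine models.

The model of Barndorff-Nielsen and Shephard [2] illustrates the difficulty. Its pure investment problem was solved in [4]. Delong and Klüppelberg [5] added consumption and expressed the optimal rate through the solution of a nonlinear fixed point equation. In Remark 6.2 of [5], they observe that this solution is not obtained by averaging the deterministic solutions over the paths of the factor. In Theorem 6.4 of [5], they record that a logarithmic investor consumes her wealth at the rate $1/(1+T-t)$. We ask whether the power investor's rate is nevertheless an average of such elementary rates. For a single objective function the question is empty, so we require that one average work for all weights on consumption at once.

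Our first aim is to prove that it does. Let the utility of consumption carry the weight $\kappa^{1-\gamma}$. We show that

$$\frac{\hat c(t)}{X(t)}=k(t,y)\int_{(0,T-t]}\frac{\kappa}{1+\kappa s}\,\rho_{t,y}(ds),\qquad y=Y(t-),\tag{1.1}$$

where neither the number $k(t,y)\in(0,1]$ nor the probability measure $\rho_{t,y}$ depends on $\kappa$. The integrand is the rate of a logarithmic investor with weight $\kappa$ and remaining horizon $s$. We deduce (1.1) from a theorem on the value function in general Itô markets (Theorem 4.3). That theorem also contains a dichotomy: either the mixing measure is a point mass, as in the familiar formulas for complete markets, or it has a nonzero absolutely continuous part.

Our second aim is to solve the fixed point equation of [5]. The moments of $\rho_{t,y}$ follow from a triangular system of linear Feynman–Kac formulas. When the function $Q$ in (2.3) is affine, they are finite sums of explicit integrals. The associated power series in $\kappa$ may diverge at the value $\kappa=1$ studied in [5]. However, (1.1) turns the same coefficients into a series which converges for every $\kappa>0$, and into two-sided bounds (Theorem 6.1). The relative error decays geometrically, uniformly in the unbounded factor. If $\inf Q>0$, it does so uniformly in the horizon as well.

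Several earlier results are close to ours. Stoikov and Zariphopoulou [18] show, in a diffusion model, that incompleteness prevents the problem from splitting into a pure consumption and a pure investment problem. Theorem 4.3 identifies the structure which takes the place of this splitting. Nutz [16] proves a feedback formula, bounds and monotonicity properties for consumption in semimartingale models. Kraft, Seiferling and Seifried [10] give a rapidly convergent iteration for diffusion models with bounded coefficients, in which each step requires the solution of a partial differential equation. On an infinite horizon, Guasoni and Wang [7] obtain closed-form upper and lower bounds, and [3] and [8] characterize the value through variational problems and semilinear equations. We know of no earlier representation of the type (1.1), and of no explicit convergent expansion for optimal consumption in the model of [2].

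The proof of (1.1) does not use the Bellman equation. We let consumption, trading and the arrival of unhedgeable information take place in turn. Each of these three operations preserves the class of complete Bernstein functions of $\kappa$. The stability of this class under power means is known; see [15] and [17], Chapter 7. The use of a Stieltjes representation to sum a perturbation series comes from mathematical physics, notably [13] and [6], and the approximation arguments of Section 6 are classical; see [1].

We stress the limits of the results. The explicit formula is an infinite series of multiple integrals, and it needs $Q$ to be affine. Prices are continuous throughout. For $\gamma<0$, we prove a different representation (Theorem 6.4), but no explicit series.

Section 2 describes the markets and Section 3 the optimization problem. The mixing measure is constructed in Section 4 and its moments are computed in Section 5. Section 6 contains the main theorem, an example and the case $\gamma<0$.

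**2. The financial market.** Fix a horizon $T<\infty$. Until Theorem 6.4, we assume that $\gamma\in(0,1)$. We write

$$R=1-\gamma,\qquad \beta=\gamma/R.$$

As in [5], the factor solves

$$dY(t)=-\lambda Y(t-)\,dt+dL(\lambda t),\qquad Y(0)=y>0,\tag{2.1}$$

where $\lambda>0$ and $L$ is a subordinator with Lévy measure $\nu$ and exponent

$$\psi(w)=\log\mathbb E\,e^{wL(1)}=\int_{b>0}(e^{wb}-1)\,\nu(db)\in(-\infty,\infty].$$

The bank account and the stock satisfy

$$\frac{dB(t)}{B(t)}=r(Y(t-))\,dt,\qquad \frac{dS(t)}{S(t)}=\mu(Y(t-))\,dt+\sigma(Y(t-))\,dW(t).\tag{2.2}$$

Here $W$ is a Brownian motion independent of $L$, and $r\ge0$, $\mu\ge0$, $\sigma>0$ are continuous functions on $(0,\infty)$. The augmented filtrations of $(W,Y)$ and of $Y$ are denoted by $\mathbb F$ and $\mathbb F^Y$. The certainty-equivalent return is

$$Q(y)=r(y)+\max_{\pi\in[0,1]}\big\{\pi(\mu(y)-r(y))-\tfrac12R\pi^2\sigma^2(y)\big\}\ge0,\tag{2.3}$$

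and $\hat\pi(y)$ is the maximizer. When the factor starts from $y$ at time $t$, we write $\mathbb P_{t,y}$ and $\mathbb E_{t,y}$, and put $Z(s)=\exp(\gamma\int_t^sQ(Y(u))\,du)$. Our only further assumption is the following:

(A) $f_0(t,y):=\mathbb E_{t,y}[Z(T)]<\infty$ for all $(t,y)\in[0,T]\times(0,\infty)$.

It says that the pure investment problem has a finite value. It follows from the assumptions of [5], by the estimate (4.6) there.

We shall also work with a second class of models. An *Itô market* is defined on any filtered probability space which satisfies the usual conditions and has a trivial initial $\sigma$-field. It has a bank account $B(t)=\exp\int_0^tr(s)\,ds$, with a progressively measurable, pathwise integrable rate $r\ge0$. It also has $d\ge0$ stocks, whose discounted prices satisfy $d\tilde S=\Sigma\,d\tilde W$. The matrix process $\Sigma$ is progressively measurable and invertible, and $\tilde W$ is a $d$-dimensional Brownian motion of the given filtration under some probability measure $\tilde{\mathbb P}\sim\mathbb P$. Portfolios are unconstrained. Thus discounted wealth and consumption obey

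$$d\tilde X(t)=H(t)\cdot d\tilde W(t)-\tilde c(t)\,dt,\tag{2.4}$$

where $H$ is any progressively measurable, pathwise square integrable process. The filtration may carry any number of untraded factors, with or without jumps, and these may be correlated with the stocks.

**3. Formulation of the optimization problem.** In the market (2.2), let $\pi$ be the proportion of wealth held in the stock, $c$ the consumption rate and $X$ the resulting wealth.

DEFINITION 3.1. A strategy is *admissible* if it is progressively measurable, $c$ is nonnegative and pathwise integrable, and $X>0$ on $[0,T]$. In the market (2.2), we also require that $\pi\in[0,1]$.

For $\kappa\ge0$, we define $g(\kappa)=g(\kappa;t,y)$ by

$$x^\gamma g(\kappa)^R=\sup\mathbb E_{t,y}\Big[\kappa^R\int_t^Tc(s)^\gamma\,ds+X(T)^\gamma\Big],\qquad X(t)=x,\tag{3.1}$$

the supremum being taken over admissible strategies. The problem of [5] is the case $\kappa=1$. In an Itô market, $g(\kappa)$ is defined in the same way with $t=0$.

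Take $t=0$ and $x=1$. Let $G$ be the wealth which the same portfolio proportions produce without consumption. Variation of constants gives

$$c=Ga,\qquad X=G\ell,\qquad \ell(t)=1-\int_0^ta(s)\,ds,\tag{3.2}$$

and consumption is admissible exactly when $a\ge0$ and $\ell(T)>0$. We first remove the stock by conditioning on the factor, as is done for terminal wealth in [9].

LEMMA 3.2. *In the market (2.2),*

$$g(\kappa;0,y)^R=\sup_a\mathbb E\Big[\kappa^R\int_0^TZ(s)a(s)^\gamma\,ds+Z(T)\ell(T)^\gamma\Big],\tag{3.3}$$

*where $a\ge0$ is $\mathbb F^Y$-progressively measurable and $\ell(T)>0$. A maximizer in (3.3), combined with $\hat\pi(Y(\cdot-))$, is optimal in (3.1). In particular, $g$ is the same as in the Itô market with $d=0$, filtration $\mathbb F^Y$ and interest rate $Q(Y)$.*

PROOF. Given an admissible strategy, let $\mathcal E$ be the stochastic exponential of $\gamma\int\pi\sigma(Y)\,dW$. Then $G^\gamma\le\mathcal EZ$, with equality for $\hat\pi$. The process $W$ remains a Brownian motion if $\mathcal F^Y(T)$ is added to the initial $\sigma$-field, and $\pi\sigma(Y)$ is bounded by an $\mathcal F^Y(T)$-measurable random variable. Hence $\mathcal E$ is a martingale in the enlarged filtration. Taking $\pi=\hat\pi$ and an $\mathbb F^Y$-adapted $a$ proves the inequality "$\ge$".

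For a general strategy, let $\bar a$ be the $\mathbb F^Y$-optional projection of $\mathcal Ea$. Since future increments of $L(\lambda\,\cdot)$ are independent of $\mathcal F(s)$,

$$\bar a(s)=\mathbb E[\mathcal E(T)a(s)\mid\mathcal F^Y(T)],\qquad 1-\int_0^T\bar a(s)\,ds=\mathbb E[\mathcal E(T)\ell(T)\mid\mathcal F^Y(T)]>0.$$

By the conditional Jensen inequality under $\mathcal E(T)\cdot\mathbb P$, the payoff of $\bar a$ in (3.3) is at least that of the original strategy. $\square$

We now normalize by the pure investment problem. Define

$$k=f_0^{-1/R}\in(0,1],\qquad \frac{d\mathbb P^*_{t,y}}{d\mathbb P_{t,y}}=\frac{Z(T)}{f_0(t,y)},\qquad (\mathcal K\varphi)(t,y)=\mathbb E^*_{t,y}\int_t^T(k\varphi)(s,Y(s))\,ds.$$

The factor is still a Markov process under the measures $\mathbb P^*_{t,y}$. The next result is Proposition 4.3 and Theorem 6.1 of [5], adapted to a general weight. We include a proof because we assume only (A).

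PROPOSITION 3.3. *Assume (A) and let $\kappa>0$. The equation*

$$u=1+R\kappa\,\mathcal K(u^{-\beta})\tag{3.4}$$

*has a unique bounded Borel solution $u_\kappa\ge1$, and $g(\kappa)^R=f_0u_\kappa$. The strategy $\hat\pi(Y(t-))$, $\hat c(t)=\kappa X(t)/g(\kappa;t,Y(t-))$ is optimal.*

PROOF. The function $u^{-\beta}$ has Lipschitz constant $\beta$ on $[1,\infty)$. The right-hand side of (3.4) is therefore a contraction for the norm $\sup_{t,y}e^{-2\kappa(T-t)}|u(t,y)|$, which gives existence and uniqueness.

Put $f=f_0u_\kappa$ and, by time homogeneity, take $t=0$. By (3.4) and the Markov property,

$$J(s)=Z(s)f(s,Y(s))+R\kappa\int_0^sZ(u)f(u,Y(u))^{-\beta}\,du$$

is a martingale, of which we take a càdlàg modification. For $a$ as in (3.3), the product rule yields

$$\kappa^R\int_0^TZa^\gamma ds+Z(T)\ell(T)^\gamma=f(0,y)+\int_0^T\ell^\gamma dJ-\int_0^TZ\big\{\gamma f\ell^{-R}a+R\kappa f^{-\beta}\ell^\gamma-\kappa^Ra^\gamma\big\}ds.$$

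The process $\ell^\gamma$ is bounded, monotone and absolutely continuous. Integration by parts and Fubini's theorem thus show that $\int_0^T\ell^\gamma dJ$ has mean zero. The expression in braces is nonnegative by the arithmetic–geometric mean inequality, and it vanishes for the admissible choice $a=\kappa\ell f^{-1/R}$. Lemma 3.2 completes the proof. $\square$

**4. Existence of the mixing measure.** Let $\mathcal P$ be the set of functions $h:(0,\infty)\to(0,\infty)$ which extend holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}h\ge0$ in the upper half-plane. These are the nonzero complete Bernstein functions. By [17], Chapters 6 and 7, a positive function belongs to $\mathcal P$ if and only if it has either, and then both, of the representations

$$h(z)=\alpha_0+\alpha_1z+\int_{(0,\infty)}\frac{z}{z+x}\,m(dx),\qquad \frac1{h(z)}=\alpha_2+\int_{[0,\infty)}\frac{m'(dx)}{z+x}.\tag{4.1}$$

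Here $\alpha_i\ge0$, and $m,m'$ are positive measures which integrate $1/(1+x)$. Moreover, $\mathcal P$ is closed under pointwise limits with values in $(0,\infty)$.

LEMMA 4.1. *Let $0<\vartheta\le1$, let $n$ be a nonzero finite measure, and let $(h_\omega)$ be a measurable family in $\mathcal P$ with $\int h_\omega(1)^\vartheta\,n(d\omega)<\infty$. Then the power mean $(\int h_\omega^\vartheta\,n(d\omega))^{1/\vartheta}$ belongs to $\mathcal P$. Its extension is given by the same formula, with principal branches.*

PROOF. By (4.1), $|h_\omega(z)|\le Ch_\omega(1)$ on compact subsets of the cut plane, with $C$ independent of $\omega$. Hence the integral is holomorphic. If $\operatorname{Im}z>0$, then (4.1) also shows that $h_\omega(z)\ne0$ and $0\le\arg h_\omega(z)\le\arg z$. The sector $\{w\ne0:0\le\arg w\le\vartheta\arg z\}$ has opening less than $\pi$, so it contains the integral. The power $1/\vartheta$ of the integral is therefore holomorphic, with argument in $[0,\arg z]$. The lower half-plane is treated by conjugation. $\square$

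We need to keep track of the singularities. For $\Lambda\ge0$, let $\mathcal P(\Lambda)$ consist of the functions $h$ with $0<h(0)<\infty$ such that

$$\frac{h(0)}{h(z)}=\int_{[0,\Lambda]}\frac{\rho(ds)}{1+zs}\tag{4.2}$$

for a probability measure $\rho$, and

$$|h(z)|\le h(|z|),\qquad z\notin(-\infty,0].\tag{4.3}$$

The class $\mathcal P(0)$ consists of the positive constants. For $\Lambda>0$, the substitution $s=1/(x+1/\Lambda)$ in (4.1) shows that (4.2) is equivalent to $h(\cdot-1/\Lambda)\in\mathcal P$.

LEMMA 4.2. (i) *Lemma 4.1 holds with $\mathcal P(\Lambda)$ in place of $\mathcal P$.*

(ii) *If $h\in\mathcal P(\Lambda)$, $\delta>0$ and $0\le b\le\delta h(0)$, then $z\mapsto h(z)+bz$ belongs to $\mathcal P(\Lambda+\delta)$.*

(iii) *If $h_n\in\mathcal P(\Lambda)$ converge on $(0,\infty)$ to a finite positive function, then the limit extends to a member of $\mathcal P(\Lambda)$.*

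PROOF. In (i) and (ii), the triangle inequality preserves (4.3). Part (i) is trivial for $\Lambda=0$, and otherwise follows by applying Lemma 4.1 to the shifted functions.

In (ii), the sum has nonnegative imaginary part in the upper half-plane. For $-1/(\Lambda+\delta)<z<0$, (4.2) gives

$$h(z)+bz\ge h(0)(1+z\Lambda+z\delta)>0.$$

Thus the sum, shifted by $1/(\Lambda+\delta)$, belongs to $\mathcal P$.

In (iii), we have $h_n(1)/(1+\Lambda)\le h_n(0)\le h_n(1)$. Along a subsequence, $h_n(0)$ has a finite positive limit and the measures in (4.2) converge weakly. Both (4.2) and (4.3) pass to the limit. $\square$

THEOREM 4.3. *Let $\gamma\in(0,1)$ and consider an Itô market with $g(1)<\infty$. There is a unique probability measure $\rho$ on $(0,T]$ such that*

$$\frac{g(0)}{g(\kappa)}=\int\frac{\rho(ds)}{1+\kappa s},\qquad\kappa\ge0.\tag{4.4}$$

*Either $\rho$ is a point mass and $g$ is affine, or $\rho$ has a nonzero absolutely continuous part and $g$ is not a rational function.*

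PROOF. By (3.1), $g(\kappa)$ is nondecreasing, $g(\kappa)/\kappa$ is nonincreasing, and $1\le g(\kappa)^R\le g(0)^R+\kappa^Rg(1)^R$. Hence $g$ is finite, positive and continuous on $[0,\infty)$. Put

$$D(t)=B(t)^\gamma\,\tilde{\mathbb E}[d\mathbb P/d\tilde{\mathbb P}\mid\mathcal F(t)].$$

Since $B$ is nondecreasing and $\tilde{\mathbb E}D(T)=\mathbb EB(T)^\gamma\le g(1)^R$, this is a strictly positive càdlàg $\tilde{\mathbb P}$-submartingale. The objective equals

$$\tilde{\mathbb E}\Big[\kappa^R\int_0^TD(t)\tilde c(t)^\gamma\,dt+D(T)\tilde X(T)^\gamma\Big].\tag{4.5}$$

*Step 1: A restricted problem.* Let $\delta=T/N$, $t_j=j\delta$, $D_j=D(t_j)$ and $\Delta_j=\tilde W(t_j)-\tilde W(t_{j-1})$. Choose finite-dimensional $\mathcal F(t_j)$-measurable random vectors $\xi_j$, $0\le j\le N$. We require that the coordinates of $\xi_j$ include $D_j$ and, for $j\ge1$, those of $\xi_{j-1}$ and $\Delta_j$. A *plan* is a sequence

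$$x_0=1,\qquad x_{j+1}=(x_j-C_j)\Phi_j,\qquad 0\le j<N.$$

Here $C_j\in[0,x_j)$ is a function of $\xi_j$, and $\Phi_j>0$ is a function of $(\xi_j,\Delta_{j+1})$ with $\tilde{\mathbb E}[\Phi_j\mid\xi_j]=1$. The payoff of the plan is

$$\tilde{\mathbb E}\Big[(\kappa\delta)^R\sum_{j<N}D_jC_j^\gamma+D_Nx_N^\gamma\Big].\tag{4.6}$$

The increments of $\tilde W$ after $t_j$ are independent of $\xi_j$. By Brownian martingale representation, $\Phi_j$ can therefore be replicated on $[t_j,t_{j+1}]$ from unit capital, with positive wealth. We invest $x_j-C_j$ in this way, keep $C_j$ in the bank and consume at the discounted rate $C_j/\delta$. This strategy is admissible. As $D$ is a submartingale, its payoff (4.5) is at least (4.6). Thus no plan pays more than $g(\kappa)^R$.

*Step 2: Its solution.* Using regular conditional distributions which do not depend on $\kappa$, define $w_N=D_N^{1/R}$ and

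$$v_j=\big(\tilde{\mathbb E}[w_{j+1}^R\mid\xi_j,\Delta_{j+1}]\big)^{1/R},\qquad \bar v_j=\tilde{\mathbb E}[v_j\mid\xi_j],\qquad w_j=\bar v_j+\kappa\delta D_j^{1/R}.\tag{4.7}$$

These operations correspond to unhedgeable information, trading and consumption, respectively. Two applications of Hölder's inequality give

$$(\kappa\delta)^RD_jC_j^\gamma+\tilde{\mathbb E}[w_{j+1}^Rx_{j+1}^\gamma\mid\xi_j]\le(\kappa\delta D_j^{1/R})^RC_j^\gamma+\bar v_j^R(x_j-C_j)^\gamma\le w_j^Rx_j^\gamma.\tag{4.8}$$

If the quantities in (4.7) are finite, equality holds for $\Phi_j=v_j/\bar v_j$ and $C_j=\kappa\delta D_j^{1/R}x_j/w_j$. The constant $w_0^R$ is then the largest payoff of a plan.

This argument applies when every $D_j$ is replaced by $D_j\wedge n$, which can only lower (4.6). Step 1 and monotone convergence as $n\to\infty$ give

$$w_0(\kappa)\le g(\kappa)<\infty.$$

Consequently, all quantities in (4.7) are a.s. finite without truncation.

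*Step 3: Dependence on $\kappa$.* We claim that $w_j\in\mathcal P(T-t_j)$ and $w_j(0)^R\ge D_j$ almost surely. This is clear for $j=N$. Suppose that it holds for $j+1$. Lemma 4.2(i), with $\vartheta=R$ and then $\vartheta=1$, shows that $\bar v_j\in\mathcal P(T-t_{j+1})$. By Jensen's inequality,

$$\bar v_j(0)^R\ge\tilde{\mathbb E}[w_{j+1}(0)^R\mid\xi_j]\ge\tilde{\mathbb E}[D_{j+1}\mid\xi_j]\ge D_j.$$

Lemma 4.2(ii) with $b=\delta D_j^{1/R}$ proves the claim for $j$. Hence $w_0\in\mathcal P(T)$.

*Step 4: Passage to the limit.* Choose a sequence of admissible strategies over which the supremum of (4.5) equals $g(\kappa)^R$ for every rational $\kappa>0$. As in (3.2), write each of them as $\tilde c=\tilde Ga$, $\tilde X=\tilde G\ell$, where $\tilde G$ is the stochastic exponential of $\int\eta\cdot d\tilde W$ and $\eta=H/\tilde X$. Let $\eta_j$ and $a_j$ be the averages of $\eta$ and $a$ over $(t_{j-1},t_j]$, with $\eta_0=0$ and $a_0=0$. On the grid with $N$ steps, include in $\xi_j$ these averages for the first $N$ strategies. Each of those strategies gives a plan,

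$$\Phi_j=\exp\big(\eta_j\cdot\Delta_{j+1}-\tfrac12\delta|\eta_j|^2\big),\qquad C_j=\delta a_j\Phi_0\cdots\Phi_{j-1},$$

because $\delta\sum_{j<N}a_j\le\int_0^Ta\,dt<1$.

Fix one strategy and let $N\to\infty$. The step processes with values $\eta_j$ and $a_j$ on $(t_j,t_{j+1}]$ converge pathwise to $\eta$ in $L^2[0,T]$ and to $a$ in $L^1[0,T]$. Hence $\max_j|\Phi_0\cdots\Phi_{j-1}-\tilde G(t_j)|\to0$ in probability. The step process with values $D_j$ is pathwise bounded and converges to $D$ at almost every time. The random variable inside (4.6) therefore converges in probability to the one inside (4.5).

Fatou's lemma now yields $\liminf_Nw_0(\kappa)\ge g(\kappa)$ for rational $\kappa>0$. By Step 2, the monotonicity of $w_0$ and the continuity of $g$, we obtain $w_0\to g$ on $(0,\infty)$. Lemma 4.2(iii) and continuity at zero give $g\in\mathcal P(T)$.

*Step 5: Properties of $\rho$.* The Taylor coefficients of (4.4) at zero determine the moments of $\rho$, and hence $\rho$ itself. Since $g(\kappa)\to\infty$ as $\kappa\to\infty$, there is no atom at zero.

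By (4.3), $g$ is bounded on bounded subsets of the upper half-plane. It has finite boundary values almost everywhere. Stieltjes inversion and dominated convergence show that its measure in (4.1) is

$$m(dx)=\frac{\operatorname{Im}g(-x+i0)}{\pi x}\,dx.$$

If $m=0$, then $g$ is affine and $\rho$ is a point mass. Otherwise, $\operatorname{Im}(1/g)(-x+i0)\ne0$ on a set of positive Lebesgue measure. Then $g$ is not rational and, by Fatou's theorem on boundary values, $m'$ has a nonzero absolutely continuous part. The same is true of $\rho$, because $g(0)m'$ is the image of $s^{-1}\rho(ds)$ under $s\mapsto1/s$. $\square$

**5. Moments of the mixing measure.** We return to the market (2.2) and assume (A). Lemma 3.2 gives $g(0)^R=f_0$. Together with Proposition 3.3 and Theorem 4.3, applied with horizon $T-t>0$, it yields probability measures $\rho_{t,y}$ such that

$$u_\kappa(t,y)^{-1/R}=\int\frac{\rho_{t,y}(ds)}{1+\kappa s}.\tag{5.1}$$

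Let $M_n(t,y)=\int s^n\rho_{t,y}(ds)$. We also set

$$\bar k(s)=\sup_{y>0}k(s,y),\qquad\Lambda(t)=\int_t^T\bar k(s)\,ds\le T-t,\qquad I=\int_t^Tk(s,Y(s))\,ds.$$

The function $\bar k$ is nondecreasing, and so measurable.

PROPOSITION 5.1. *Define the formal power series $U=\sum_{n\ge1}U_n(t,y)z^n$ by*

$$U=Rz\,\mathcal K\big((1-U)^{-\beta}\big).\tag{5.2}$$

*Then*

$$\sum_{n\ge0}M_nz^n=(1-U)^{-1/R}.\tag{5.3}$$

*The measure $\rho_{t,y}$ is carried by $(0,\Lambda(t)]$, and*

$$M_1=\mathbb E^*_{t,y}[I],\qquad M_2-M_1^2=\frac\gamma2\operatorname{Var}^*_{t,y}(I).\tag{5.4}$$

PROOF. By (5.2), $U_n$ is obtained by applying $\mathcal K$ to a polynomial in $U_1,\dots,U_{n-1}$ with nonnegative coefficients. If $\mathcal K$ is replaced by $\varphi\mapsto\int_t^T\bar k\varphi\,ds$, the solution becomes $\bar U=1-(1-z\Lambda(t))^R$. Induction gives $0\le U_n\le\bar U_n$.

Thus the series converges absolutely and uniformly for $|z|\le1/(2T)$, with $|U|\le1/2$. For $z=-\kappa<0$ in this range, $1-U$ is a bounded positive solution of (3.4). It is then at least $1$, and so equals $u_\kappa$. Comparing Taylor coefficients in (5.1) proves (5.3).

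The coefficients of $(1-U)^{-1/R}$ are bounded by those of $(1-\bar U)^{-1/R}=(1-z\Lambda(t))^{-1}$. Hence $M_n\le\Lambda(t)^n$ for all $n$, which locates the support. Finally, $U_1=R\mathcal K1$ and $U_2=R\gamma\mathcal K^21$, so that

$$M_1=\mathcal K1,\qquad M_2=\gamma\mathcal K^21+\tfrac12(1+R)(\mathcal K1)^2.$$

The Markov property gives $\mathcal K^21=\frac12\mathbb E^*_{t,y}[I^2]$, and (5.4) follows. $\square$

We now consider the case

$$Q(y)=Q_0+Q_1y,\qquad Q_0,Q_1\ge0.\tag{5.5}$$

In the Barndorff-Nielsen and Shephard model, $r$ is constant, $\mu(y)=\mu_0+\mu_1y$ and $\sigma^2(y)=y$. Then (5.5) holds if $\mu_0=r$, and also if $\mu_0\ge r$ and $\mu_1\ge R$. Define

$$q(t)=\frac{\gamma Q_1}{\lambda}\big(1-e^{-\lambda(T-t)}\big),\qquad p(t)=\gamma Q_0(T-t)+\lambda\int_t^T\psi(q(u))\,du,$$

$$\Gamma(t,s,\omega)=\lambda\int_t^s\big\{\psi(q(u))-\psi\big(q(u)-\omega e^{-\lambda(s-u)}\big)\big\}\,du,\qquad\omega\ge0.$$

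Let $\mathbb T_n$ be the set of rooted plane trees with $n+1$ vertices. In each tree, label the root $0$ and the other vertices $1,\dots,n$ in some fixed way. Write $d_i$ for the number of children of vertex $i$, and $i'$ for its parent. Let $(b)_d=b(b+1)\cdots(b+d-1)$, with $(b)_0=1$.

PROPOSITION 5.2. *Under (5.5), condition (A) is equivalent to $p(0)<\infty$. If it holds, then*

$$k(t,y)=e^{-(p(t)+q(t)y)/R},\qquad\Lambda(t)=\int_t^Te^{-p(s)/R}\,ds,$$

*and, for $n\ge1$,*

$$M_n(t,y)=R^n\sum_{\mathbb T_n}\frac{(1/R)_{d_0}}{d_0!}\int e^{-\omega_0y}\prod_{i=1}^n\Big\{\frac{(\beta)_{d_i}}{d_i!}\,e^{-p(s_i)/R-\Gamma(s_{i'},s_i,\omega_i)}\Big\}\,ds_1\cdots ds_n.\tag{5.6}$$

*Here $s_0=t$, the domain of integration is $\{s_{i'}<s_i<T,\ 1\le i\le n\}$, and*

$$\omega_i=\frac1R\sum_jq(s_j)e^{-\lambda(s_j-s_i)},$$

*where $j$ runs over the vertices other than $0$ in the subtree rooted at $i$.*

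PROOF. Solving (2.1), we find that

$$Y(s)=e^{-\lambda(s-t)}y+\int_t^se^{-\lambda(s-u)}dL(\lambda u),\qquad\gamma Q_1\int_t^TY(s)\,ds=q(t)y+\int_t^Tq(u)\,dL(\lambda u).$$

The exponential formula for Poisson integrals gives $f_0(t,y)=e^{p(t)+q(t)y}$, and hence the first assertions. It also gives

$$\mathbb E^*_{t,y}\big[e^{-\omega Y(s)}\big]=\exp\big\{-\omega e^{-\lambda(s-t)}y-\Gamma(t,s,\omega)\big\}.\tag{5.7}$$

Expand (5.3) and (5.2) repeatedly by means of $(1-U)^{-b}=\sum_d(b)_dU^d/d!$. The terms of order $z^n$ are indexed by $\mathbb T_n$. The root contributes $(1/R)_{d_0}/d_0!$ times the product of the terms of its children. Every other vertex contributes $R(\beta)_{d_i}/d_i!$ times $\mathcal K$ applied to the product of the terms of its children.

We evaluate from the leaves to the root. For fixed times $s_1,\dots,s_n$, the factor $k(s_i,y)$ and the terms of the children of $i$ together depend on $y$ through $e^{-\omega_iy}$. Applying (5.7) on every edge yields (5.6). $\square$

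**6. The optimal consumption rate.** We can now state the main result.

THEOREM 6.1. *Consider the market (2.2), with $\gamma\in(0,1)$, and assume (A). Fix $t<T$ and $y>0$, and omit them from the notation. For every $\kappa>0$, the optimal consumption at wealth $x$ is*

$$\hat c=\kappa kxF(\kappa),\qquad F(\kappa)=\int_{(0,\Lambda]}\frac{\rho(ds)}{1+\kappa s}.\tag{6.1}$$

*The probability measure $\rho$ does not depend on $\kappa$. Its moments are given by (5.2) and (5.3), and by (5.6) if $Q$ is affine. With*

$$\zeta=\frac{\sqrt{1+\kappa\Lambda}-1}{\sqrt{1+\kappa\Lambda}+1}<1,$$

*the following statements hold.*

(i) *We have*

$$F(\kappa)=\frac1{\sqrt{1+\kappa\Lambda}}\bigg\{1+2\sum_{n=1}^\infty\zeta^n\sum_{j=0}^n\frac n{n+j}\binom{n+j}{2j}\Big(-\frac4\Lambda\Big)^jM_j\bigg\}.\tag{6.2}$$

*Truncation after $n=N$ causes a relative error of at most $2(1+\kappa\Lambda)\zeta^{N+1}$.*

(ii) *For $n\ge1$, the numbers*

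$$\Pi_n=\max_{b\in\mathbb R^n}\bigg\{2\sum_{i=0}^{n-1}b_iM_i-\sum_{i,j=0}^{n-1}b_ib_j(M_{i+j}+\kappa M_{i+j+1})\bigg\}$$

*satisfy $(1-4\zeta^{2n})F(\kappa)\le\Pi_n\le F(\kappa)$. Moreover,*

$$\frac1{1+\kappa M_1}\le F(\kappa)\le\frac{1+\frac12\gamma\kappa^2\operatorname{Var}^*(I)}{1+\kappa M_1}.\tag{6.3}$$

(iii) *The number $\Lambda$ does not depend on $y$. It is bounded over all $t$ and all horizons satisfying (A) if $\inf Q>0$, or if (5.5) holds with $Q_1>0$ and $\nu\ne0$.*

(iv) *The measure $\rho$ is a point mass if and only if $I$ is a.s. constant. Otherwise, it has a nonzero absolutely continuous part. The second case occurs whenever (5.5) holds with $Q_1>0$ and $\nu\ne0$.*

PROOF. Formula (6.1) follows from Proposition 3.3, (5.1) and Proposition 5.1.

(i) Let $\chi_n$ be the Chebyshev polynomial defined by $\chi_n(\cos\phi)=\cos n\phi$. For $s=\Lambda(1-\cos\phi)/2$, the expansion of the Poisson kernel reads

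$$\frac{\sqrt{1+\kappa\Lambda}}{1+\kappa s}=\frac{1-\zeta^2}{1-2\zeta\cos\phi+\zeta^2}=1+2\sum_{n\ge1}\zeta^n\chi_n(1-2s/\Lambda).$$

Integrating with respect to $\rho$ and using $\chi_n(1-2x)=\sum_{j=0}^n\frac n{n+j}\binom{n+j}{2j}(-4x)^j$ gives (6.2). The error bound follows from $|\chi_n|\le1$ on $[-1,1]$, together with

$$F(\kappa)\ge\frac1{1+\kappa\Lambda},\qquad\frac2{1-\zeta}\le2\sqrt{1+\kappa\Lambda}.$$

(ii) For $P(s)=\sum_{i<n}b_is^i$, the difference between $F(\kappa)$ and the expression to be maximized equals

$$\int\frac{\{1-(1+\kappa s)P(s)\}^2}{1+\kappa s}\,\rho(ds)\ge0.\tag{6.4}$$

Thus the maximum exists and $\Pi_n\le F(\kappa)$. We may choose $P$ so that

$$1-(1+\kappa s)P(s)=\frac{\chi_n(1-2s/\Lambda)}{\chi_n(1+2/(\kappa\Lambda))},$$

since the right-hand side equals $1$ at $s=-1/\kappa$. The denominator is $(\zeta^n+\zeta^{-n})/2$, so (6.4) is at most $4\zeta^{2n}F(\kappa)$. The choice $P=1/(1+\kappa M_1)$ in (6.4), combined with (5.4), gives (6.3).

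(iii) If $\inf Q>0$, then $\Lambda\le R/(\gamma\inf Q)$. In the other case, $p(t)$ depends only on $T-t$. Its derivative in this variable is positive and nondecreasing, so $e^{-p/R}$ decays at least exponentially.

(iv) The first two statements follow from (5.4) and Theorem 4.3. Suppose that $Q_1>0$ and $\nu\ne0$. With positive probability, $L$ increases by more than any given amount in any given initial interval. By the formula for $k$ in Proposition 5.2, the essential infimum of $I$ is zero. Since $I>0$, it is not constant. $\square$

REMARK 6.2. The plain expansion around the pure investment problem is $F(\kappa)=\sum_nM_n(-\kappa)^n$. Because $M_n\ge M_1^n$, it diverges whenever $\kappa M_1\ge1$. For $\kappa=1$, this already happens when $Q=0$ and $T-t\ge1$. It is Theorem 4.3 which allows us to go beyond the disc of convergence. If $\rho$ is not a point mass, the quadratic form in (ii) is positive definite, and $\Pi_n$ is the $[n-1/n]$ Padé approximant of $F$; see [1], Chapter 5.

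EXAMPLE 6.3. We take the parameters of Example 6.3 in [5], where the equation was solved by finite differences:

$$\kappa=T=1,\quad\gamma=\tfrac34,\quad\lambda=\tfrac16,\quad r=0,\quad\mu(y)=0.1+0.5y,\quad\sigma^2(y)=y,\quad\psi(w)=\frac{0.5w}{15-w}.$$

Then $Q(y)=0.1+0.375y$ and $q(s)\le\frac9{32}(1-s)$. Under $\mathbb P^*_{t,y}$, the jumps of the factor form a Poisson random measure with intensity $\lambda e^{q(u)b}\nu(db)\,du$. An additional jump of size $b$ at time $u$ changes $I$ by at most

$$\frac bR\int_u^1q(s)\,ds\le\tfrac9{16}\,b(1-u)^2.$$

By the Poincaré inequality for Poisson processes ([11], Chapter 18), the variance of $I$ is at most the expected square of this change, integrated against the intensity. Hence

$$\operatorname{Var}^*(I)\le\tfrac16\,\psi''\big(\tfrac9{32}\big)\big(\tfrac9{16}\big)^2\tfrac15<5\cdot10^{-5}.$$

By (6.3), for all $t<1$ and all $y>0$,

$$\frac k{1+M_1}\le\frac{\hat c}x\le(1+2\cdot10^{-5})\frac k{1+M_1},$$

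where

$$M_1=\int_t^1\exp\Big\{-\frac{p(s)+q(s)e^{-\lambda(s-t)}y}R-\Gamma\Big(t,s,\frac{q(s)}R\Big)\Big\}\,ds.$$

Since $\psi$ is rational, $p$ and $\Gamma$ are elementary functions. A single integral thus gives the whole consumption surface, with a relative error of at most $2\cdot10^{-5}$.

For an arbitrary horizon, $q\le27/16<15$, so (A) continues to hold. Furthermore, $\Lambda\le10/3$ and $\zeta^2<1/8$. The relative error of $\Pi_n$ is therefore below $4\cdot8^{-n}$, for all $T$, $t$ and $y$.

We finish with the utility $-x^\gamma$, $\gamma<0$, for which $R>1$. The function $g$ is now defined by (3.1) with an infimum in place of the supremum, and with $0^\gamma=\infty$. The complete Bernstein property survives, but in a different variable.

THEOREM 6.4. *Let $\gamma<0$. In every Itô market, and in the market (2.2), the function $\theta\mapsto g(\theta^{1/R})^R$ belongs to $\mathcal P$. The function $g$ is convex on $(0,\infty)$. Consequently, (4.4) can hold only if $g$ is affine.*

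PROOF. Lemma 3.2 holds for the infimum, with the inequalities in its proof reversed. It therefore suffices to consider an Itô market, where we follow the proof of Theorem 4.3. Since $\tilde{\mathbb E}\tilde X(T)\le1$, the reverse Hölder inequality gives $g\ge\tilde{\mathbb E}[D(T)^{1/R}]>0$.

The process $D$ is now a supermartingale, dominated by the density process of $\mathbb P$. In Step 1, the cost (4.5) of carrying out a plan is thus at most (4.6). In Step 2, the norms in $L^R(\tilde{\mathbb P})$ satisfy $\|w_N\|\le1$ and $\|w_j\|\le\kappa\delta+\|w_{j+1}\|$, so all quantities are finite. The inequalities (4.8) are reversed, with the same cases of equality. Hence $w_0^R$ is the smallest cost of a plan, and $w_0\ge g$.

Put $\theta=\kappa^R$. Then (4.7) becomes

$$v_j^R=\tilde{\mathbb E}[w_{j+1}^R\mid\xi_j,\Delta_{j+1}],\qquad\bar v_j^R=\big(\tilde{\mathbb E}[(v_j^R)^{1/R}\mid\xi_j]\big)^R,\qquad w_j^R=\big((\bar v_j^R)^{1/R}+(\theta\delta^RD_j)^{1/R}\big)^R.$$

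These are power means with exponents $1$, $1/R$ and $1/R$. By Lemma 4.1, $w_0^R$ belongs to $\mathcal P$ as a function of $\theta$. Minkowski's inequality in (4.7) shows that $w_0$ is convex in $\kappa$.

Plans form a convex set in the variables $(C_j,x_j)$. In Step 4, we mix each approximating plan with the plan $\Phi_j=1$, $C_j=\delta/(1+T)$, giving the latter the weight $\varepsilon\in(0,1)$. Consumption rates and terminal wealth are then at least $\varepsilon/(1+T)$. The random variables inside (4.6) are bounded by a constant multiple of $\delta\sum_jD_j+D_N$, and so are uniformly integrable. They converge in probability to a limit which is at most $(1-\varepsilon)^\gamma$ times the random variable inside (4.5).

Letting $N\to\infty$ and then $\varepsilon\to0$ gives $w_0\to g$, first at rational points and then, by monotonicity and continuity, on $(0,\infty)$. Membership of $\mathcal P$ and convexity pass to the limit. Finally, a function satisfying (4.4) belongs to $\mathcal P$ and is concave by (4.1). If it is also convex, it is affine. $\square$

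**7. Conclusions.** For $0<\gamma<1$ and a finite value, the optimal consumption rate in the model of Delong and Klüppelberg is a mixture of logarithmic rates, and one mixing measure serves for all weights on consumption. The underlying representation of the value needs neither a Markov factor nor independence between factors and prices, since it holds in every Itô market as defined in Section 2.

For the Lévy-driven factor, the moments of the mixing measure are determined by linear operations, and they are explicit when $Q$ is affine. They yield the solution of the nonlinear fixed point equation as a geometrically convergent series, together with error bounds that are uniform in the factor.
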